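# Minimax rates for linearized Darcy inference at linearizable saddles and extrema

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a linear functional of the conductivity in the linearized Darcy problem, with $H^s$ perturbations supported in a fixed compact set. The critical points in this set are assumed to be interior and nondegenerate, not joined by an orbit inside the set, and not zeros of the weight of the functional. Near each of them the gradient field is assumed smoothly linearizable up to a time change, as it is for locally quadratic potentials and for nonresonant Hessians. For every dimension, Morse index and Hessian spectrum, the squared minimax risk then has the order of an effective resistance in an explicit lattice network. Up to logarithms the risk is $N^{-(2s+D)/(4s+8)}$, where $D$ solves a bottleneck problem for the eigenvalues. At two-block saddles we find the exact order for all rates and block dimensions, extending Schubr's theorem for equal rates and a larger expanding block. In the plane $D=\min\{2,(7+3\theta)/4\}$, where $\theta$ is the signed eigenvalue ratio. Under the same hypotheses this settles the case of an anisotropic minimum with interior support, left open by Liu, Chang and Hu. The lower bounds also hold in the nonlinear experiment for $s>d/2$.

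## 1 Setting and results

Near a critical point, the flow carries small coordinate boxes to other coordinate boxes. A compactly supported perturbation does not distinguish between boxes whose sides differ only above the unit scale. These two facts link the boxes into a graph, and we show that the statistical problem is equivalent to an electrical problem on that graph. A path gives an upper bound for the risk and a cut gives a lower bound. The best path may use the expanding and contracting directions together, so the rate is not in general determined by either family alone.

Liu, Chang and Hu [4] treated a potential with a single minimum, and Schubr [8] treated an exact saddle with two blocks. We allow any spectrum and several critical points.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be smooth, bounded and connected, and write $L_f=\operatorname{div}(f\nabla\cdot)$. Fix a positive $f_0\in C^\infty(\overline\Omega)$ and a potential $u_0\in C^\infty(\overline\Omega)$ with zero trace, and put $b=\nabla u_0$. Fix a compact set $K\subset\Omega$ and $\psi\in C_c^\infty(\Omega)$. In the linearized experiment we observe
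$$Ah=-L_{f_0}^{-1}\operatorname{div}(hb)$$
in Gaussian white noise of level $N^{-1/2}$. The inverse has Dirichlet boundary conditions, $\operatorname{supp}h\subset K$, and $\|h\|_{H^s}\le\eta$ with $s\ge0$ and $\eta>0$. Let $R_N$ be the minimax mean absolute error for $\int h\psi$. In the nonlinear experiment the mean is the zero-trace solution of $L_fu_f=L_{f_0}u_0$, where $f=f_0+h>0$. A *representer* is an element $\xi\in L^2(\Omega)$ with $\int h\psi=\langle Ah,\xi\rangle$ for all $h\in L^2$ supported in $K$. Throughout, $N$ is large and implied constants do not depend on it.

Let $Z\ne\emptyset$ be the set of critical points of $u_0$ in $K$. All results assume the following.

**(H1)** Each $z\in Z$ is nondegenerate, lies in $\operatorname{int}K$, and has $\psi(z)\neq0$. No nonconstant complete orbit of $b$ is contained in $K$.

**(H2)** Near each $z\in Z$ there are smooth coordinates $x$, centered at $z$, in which $b=\varrho(x)\Lambda x$. Here $\varrho>0$ is smooth and $\Lambda$ is the diagonal matrix of Hessian eigenvalues.

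Since $u_0$ increases along orbits, the orbit condition is automatic when $Z$ is one point. Condition (H2) holds if $u_0$ is quadratic near $z$. By Sternberg's theorem [9] it holds whenever no eigenvalue is a sum of two or more eigenvalues, repetitions allowed, and so for almost every Hessian. It also holds in the plane when the source vanishes near $z$, by the Morse lemma applied to the stream function of $f_0b$.

Fix $z\in Z$ and group its eigenvalues into blocks, with value $\lambda_i$ and multiplicity $m_i$ for $1\le i\le k$. Different blocks may have the same value. Put $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ and $V(v)=\sum m_iv_i$. For $v\in[0,\infty)^k$ set
$$|v|=\max_iv_i,\qquad G(v)=4|v|-V(v),\qquad W(v)=2s|v|+V(v).$$
The point $v$ stands for a box with side $e^{-v_i}$ in the $i$th block. Let $\mathbb L=\prod_i\lambda_i\mathbb Z$, and let $j_+$ denote the coordinatewise positive part. The *graph of $z$* has vertex set $\mathbb L\cap[0,\infty)^k$. Its edges are the pairs $\{j_+,(j+\boldsymbol\lambda)_+\}$, $j\in\mathbb L$, with distinct endpoints. Define
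$$E(F)=\sum_{\text{edges }\{v,v'\}}e^{-\max\{G(v),G(v')\}}\big(F(v)-F(v')\big)^2,\qquad B(F)=\sum_ve^{W(v)}F(v)^2,$$
$$\rho_N(z)=\sup_F\frac{F(0)^2}{B(F)+NE(F)},$$
where $F\ne0$ has finite support. Thus $\rho_N$ is the effective resistance from the origin to the ground when edges have resistance about $e^G/N$ and each vertex is grounded through a resistance $e^{-W}$. The graph is *transient* if $F(0)^2/E(F)$ is bounded over finitely supported $F\neq0$.

**Theorem 1.** *Under (H1) and (H2), for all $s\ge0$ and $\eta>0$,*
$$R_N\asymp\max_{z\in Z}\rho_N(z)^{1/2}.$$
*A representer exists if and only if the graph of every $z\in Z$ is transient. If $s>d/2$, the nonlinear minimax risk is at least a constant multiple of $R_N$.*

A *transit path* is a finite concatenation of arcs $t\mapsto(y+t\boldsymbol\lambda)_+$ with $y\in\mathbb R^k$, each run in either direction. Let $M(z)$ be the supremum of $|v|$ over transit paths that start at the origin and stay in $\{G\le1\}$. A coordinate axis gives $M(z)\ge1/3$. Put
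$$D(z)=4-\frac1{M(z)}\in[1,4],\qquad \varepsilon_N(D)=N^{-(2s+D)/(4s+8)}.$$
The number $D(z)$ depends only on the Hessian spectrum.

**Theorem 2.** *Assume (H1) and (H2), and let $D=\min_{z\in Z}D(z)$. For all $s\ge0$,*
$$(\log N)^{-d/2}\varepsilon_N(D)\lesssim R_N\lesssim(\log N)^{d/2}\varepsilon_N(D).$$

For two blocks the network can be evaluated up to constants.

**Theorem 3.** *Assume (H1) and (H2), with $Z$ a single saddle. Suppose its Hessian has just two eigenvalues, with absolute values $\lambda,\mu$ and multiplicities $m,n$. Then $R_N\asymp N^{-1/2}$ if $\max(m,n)>4$, and $R_N\asymp\sqrt{\log N/N}$ if $\max(m,n)=4$. If $m,n\le3$, label the blocks so that $(4-m)\lambda\le(4-n)\mu$. Then*
$$D=m+\Big(1-\frac m4\Big)\Big(n-\frac{m\lambda}{\mu}\Big)_+,\qquad R_N\asymp\varepsilon_N(D),$$
*except when $s=0$ and $m\lambda=n\mu$. In that case $R_N\asymp\varepsilon_N(D)(\log N)^{-(4-m)/8}$.*

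**Theorem 4.** *Assume (H1) and (H2), with $d=2$ and $Z$ a single point. Let $\theta$ be the signed ratio of the Hessian eigenvalues, with $0<|\theta|\le1$. Then*
$$D=\min\Big\{2,\frac{7+3\theta}4\Big\},\qquad R_N\asymp\varepsilon_N(D),$$
*with two exceptions. The order of $R_N$ has an extra factor $(\log N)^{1/8}$ if $\theta=1/3$, and an extra factor $(\log N)^{-3/8}$ if $\theta=-1$ and $s=0$.*

Schubr [8] proved the case $\lambda=\mu$, $m>n$ of Theorem 3, with the larger block expanding, for $f_0=1$ and an exactly linear field on a product neighborhood containing $K$. For other two-block saddles that paper gives the representer criterion $\max(m,n)>4$, but no rate when the criterion fails. Theorem 3 supplies these rates and shows that $D$ can exceed both block dimensions. Section 6 gives a saddle at which neither the expanding nor the contracting half of the spectrum admits a representer, although the whole spectrum does.

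The failure of root-$N$ inference in this model goes back to Nickl and Paternain [6]. At a single minimum without a support constraint, Liu, Chang and Hu [4, Theorem 3.1] found that the effective dimension is $\operatorname{tr}\Lambda/\lambda_{\max}$. With interior support they proved the lower bound $\varepsilon_N(d)$, and they left the anisotropic rate open [4, §2.1]. Theorems 1 and 2 determine it under (H2). By Theorem 4, their bound is sharp in the plane exactly when $\theta>1/3$.

The idea of following transits inside the support and cancelling marginals at their ends is due to [8]. We also use the modulus of continuity [1], product Littlewood–Paley estimates [7], and standard network arguments [5], with proofs included. We do not treat resonant fields that violate (H2), connecting orbits inside $K$, or upper bounds in the nonlinear experiment.

## 2 Reduction to total mass in a linear field

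Write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\mathbb R^d)$, and $\|\cdot\|_{L^2}$ for the norm on $\Omega$. For $h$ supported in $K$, the norm $\|h\|_s$ is equivalent to that of $H^s(\Omega)$. The operator $L_{f_0}$ is an isomorphism from $H^2\cap H^1_0$ onto $L^2$, and $\langle Ah,L_{f_0}w\rangle=-\langle\operatorname{div}(hb),w\rangle$ on that space. Cutting off and extending test functions therefore gives
$$\|Ah\|_{L^2}\asymp\|\operatorname{div}(hb)\|_{-2}.\tag{1}$$

Define
$$\omega_N^2=\sup_h\frac{(\int h\psi)^2}{\|h\|_s^2+N\|Ah\|_{L^2}^2},$$
over nonzero $h\in H^s$ supported in $K$. Then $R_N\asymp\omega_N$, as in [1]. Indeed, the denominator is a squared Hilbert norm, and the target has a Riesz representative $h_*$ of norm $\omega_N$. Pairing the observation with $NAh_*$ gives bias $\langle h,h_*\rangle_s=O(\omega_N)$ and standard deviation $\sqrt N\|Ah_*\|_{L^2}\le\omega_N$. Conversely, a small fixed multiple of $h_*/\omega_N$ belongs to the class. It has bounded Kullback–Leibler divergence from zero and a target gap of order $\omega_N$, so the two-point bound applies.

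The same pair of hypotheses works in the nonlinear experiment, by the argument of [4, §4.2]. For $s>d/2$, multiplication by $h$ has norm $O(\|h\|_s)$ on $H^1$. Hence $\|L_fw-L_{f_0}w\|_{L^2}\lesssim\|h\|_s\|w\|_{H^2}$. If $\|h\|_s$ is small, then $f>0$ and $L_f^{-1}$ is uniformly bounded from $L^2$ to $H^2\cap H_0^1$. The identity $\langle u_f-u_0,L_fw\rangle=\langle Ah,L_{f_0}w\rangle$ now gives $\|u_f-u_0\|_{L^2}\lesssim\|Ah\|_{L^2}$. Thus the nonlinear risk is $\gtrsim\omega_N$.

We next localize. If $\zeta\in C_c^\infty(\Omega)$ vanishes near $Z$, then
$$\|\zeta h\|_{-2}\lesssim\|\operatorname{div}(hb)\|_{-2}.\tag{2}$$
To prove this, cut off $b$ outside a neighborhood of $K$ and let $\varphi_t$ be its flow. By (H1), every point outside $Z$ has a neighborhood $O$ and a time $t\in\mathbb R$ with $\varphi_t(O)\cap K=\emptyset$. For $w\in C_c^\infty(O)$,
$$\int hw=\int h\,(w-w\circ\varphi_{-t})=\int h\,b\cdot\nabla\Big(\int_0^tw\circ\varphi_{-\tau}\,d\tau\Big).$$
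The right side is $O(\|\operatorname{div}(hb)\|_{-2}\|w\|_2)$. A finite partition of unity gives (2).

Choose cutoffs $\zeta_z$ with small disjoint supports, each equal to one near its point $z\in Z$. By (2),
$$\int h\psi=\sum_z\int\zeta_zh\psi+O\big(\|\operatorname{div}(hb)\|_{-2}\big).$$
Moreover $\operatorname{div}(\zeta_zhb)=\zeta_z\operatorname{div}(hb)+h\,b\cdot\nabla\zeta_z$, so (2) gives $\|\operatorname{div}(\zeta_zhb)\|_{-2}\lesssim\|\operatorname{div}(hb)\|_{-2}$. Up to constants and an additive $O(N^{-1/2})$, the modulus $\omega_N$ is therefore the largest of the moduli for perturbations supported in a small neighborhood of one point $z$.

Push such a perturbation forward as a density in the coordinates of (H2), multiply it by $\varrho$, and divide $\psi$ by $\varrho$. This preserves the target and changes Sobolev norms by bounded factors. The divergence becomes
$$Sh=\operatorname{div}(h\Lambda x).$$
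Write $X=\Lambda x\cdot\nabla$. We claim that near zero
$$\psi=P+Xw,\qquad w\in C^2,\tag{3}$$
where $P$ is a polynomial with $XP=0$ and $P(0)=\psi(0)$. This is a finite-smoothness form of a classical fact; compare [2].

Choose $J$ with $J\min|\lambda_i|>2\max|\lambda_i|$ and expand $\psi$ with a remainder of order $2J$. Each monomial is an eigenfunction of $X$. Those with eigenvalue zero form $P$, and the others lie in the range of $X$. Near zero the remainder is a finite sum of terms $x^\beta\gamma(x)$ with $\gamma\in C_c^\infty$, where $x^\beta$ has degree $J$ and involves only expanding or only contracting coordinates. Then $Xx^\beta=\pm\nu x^\beta$ with $\nu>2\max|\lambda_i|$. The function
$$\pm x^\beta\int_0^\infty e^{-\nu t}\gamma(e^{\mp t\Lambda}x)\,dt$$
is $C^2$, and $X$ maps it to $x^\beta\gamma$. This proves (3).

It follows that $\int h\psi=\int Ph+O(\|Sh\|_{-2})$, while $S(Ph)=P\,Sh$. Take a small closed ball $U$ about zero on which $P\ne0$. Replacing $h$ by $Ph$ then changes $\|h\|_s$ and $\|Sh\|_{-2}$ by bounded factors. The next section shows that, for every fixed ball $U$ about zero,
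$$\sup_{\operatorname{supp}h\subset U}\frac{(\int h)^2}{\|h\|_s^2+N\|Sh\|_{-2}^2}\asymp\rho_N.\tag{4}$$
Single test functions show that $\omega_N$ and $\rho_N^{1/2}$ are both $\gtrsim N^{-1/2}$. The additive errors can thus be absorbed, and (4) yields
$$\omega_N^2\asymp\max_{z\in Z}\rho_N(z).\tag{5}$$

## 3 Passing between perturbations and the graph

Split $x$ and the frequency $\xi$ into blocks $x_i,\xi_i\in\mathbb R^{m_i}$. Fix an integer $Q>2s+4+d$. Suppose that
$$|\chi(\xi)|\le C\prod_i\min\{|\xi_i|,|\xi_i|^{-1}\}^Q,\tag{6}$$
and put $\chi_j(\xi)=\chi(e^{-j_1}\xi_1,\dots,e^{-j_k}\xi_k)$ for $j\in\mathbb L$. Let $\ell_i=\log|\xi_i|$ and $\delta=\sum_i|\ell_i-j_i|$. Then $|\chi_j|\lesssim e^{-Q\delta}$, and $\log\langle\xi\rangle$ differs from $|j_+|$ by at most $\delta+C$. In polar coordinates, Lebesgue measure is a constant times $e^{V(\ell)}d\ell$. For $\sigma\in\{-2,0,s\}$ we obtain
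$$\sum_je^{2\sigma|j_+|}|\chi_j(\xi)|\lesssim\langle\xi\rangle^{2\sigma},\qquad\int\langle\xi\rangle^{2\sigma}|\chi_j|\,d\xi\lesssim e^{V(j)+2\sigma|j_+|}.$$
Cauchy–Schwarz with the weights $|\chi_j|$ now gives
$$\sum_je^{2\sigma|j_+|-V(j)}\Big|\int\widehat u\,\chi_j\Big|^2\lesssim\|u\|_\sigma^2,\tag{7}$$
$$\int\langle\xi\rangle^{2\sigma}\Big|\sum_jc_j\chi_j\Big|^2d\xi\lesssim\sum_je^{V(j)+2\sigma|j_+|}|c_j|^2.\tag{8}$$

For a function $F$ on the vertices, put $\partial F(j)=F((j+\boldsymbol\lambda)_+)-F(j_+)$. We have
$$B(F)\asymp\sum_{j\in\mathbb L}e^{V(j)+2s|j_+|}F(j_+)^2,\qquad E(F)\asymp\sum_{j\in\mathbb L}e^{V(j)-4|j_+|}\,\partial F(j)^2.\tag{9}$$
The sums over negative coordinates are geometric, and $G$ changes by a bounded amount along an edge. Also, every edge comes from some $j$ with $j_i\ge-|\lambda_i|$ for all $i$. These facts prove (9). The degrees are bounded and $-G\le W$, so $E\lesssim B$. By truncation, the supremum defining $\rho_N$ may be taken over all $F\neq0$ with $B(F)<\infty$.

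Let $\mathcal T_t$ be the push-forward of densities by $e^{t\Lambda}$. It preserves mass, is bounded on each Sobolev space for $0\le t\le1$, and satisfies $\widehat{\mathcal T_th}(\xi)=\widehat h(e^{t\Lambda}\xi)$. The continuity equation gives
$$h-\mathcal T_1h=\int_0^1\mathcal T_tSh\,dt=S\int_0^1\mathcal T_th\,dt.\tag{10}$$

Suppose first that $h$ is supported in $U$. Choose $\kappa_i\in C_c^\infty(\mathbb R^{m_i})$ equal to one on the projection of $U$, with all moments of order less than $Q$ equal to zero. The moments can be adjusted outside that projection. Put
$$\kappa^j(x)=\prod_i\kappa_i(e^{j_i}x_i),\qquad F(j)=\int h\kappa^j.$$
When $j_i\le0$, the $i$th factor is one on the support of $h$. Hence $F(j)=F(j_+)$ and $F(0)=\int h$. Since $\kappa^{j+\boldsymbol\lambda}=\kappa^j\circ e^\Lambda$, we also have $\partial F(j)=\langle\mathcal T_1h-h,\kappa^j\rangle$.

The function $\chi=\widehat{\kappa^0}$ satisfies (6), and $\widehat{\kappa^j}=e^{-V(j)}\chi_j$. Apply (7), with $\overline\chi$, to $h$ at order $s$ and to $\mathcal T_1h-h$ at order $-2$. By (9) and (10),
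$$B(F)\lesssim\|h\|_s^2,\qquad E(F)\lesssim\|Sh\|_{-2}^2.$$
This bounds the left side of (4) by a constant times $\rho_N$.

Conversely, let $F$ have finite support. Choose $\phi_i\in C_c^\infty(\mathbb R^{m_i})$, supported in a small ball about zero, with integral one and vanishing moments of orders $1,\dots,Q-1$. Then
$$\chi(\xi)=\prod_i\big(\widehat\phi_i(\xi_i)-\widehat\phi_i(e^{|\lambda_i|}\xi_i)\big)$$
satisfies (6). Define $h_0$ by
$$\widehat h_0=\sum_{j\in\mathbb L}F(j_+)\chi_j.$$
In each block the sum over $j_i\le0$ telescopes to $\widehat\phi_i(\xi_i)$. So $h_0$ is a finite sum of products, one for each vertex $v$ with $F(v)\ne0$. The $i$th factor is $\phi_i$ if $v_i=0$. If $v_i>0$, it is a difference of two mass-preserving contractions of $\phi_i$. In particular $h_0$ is smooth, has small support, and has integral $F(0)$.

Put $h=\int_0^1\mathcal T_th_0\,dt$. It is supported in $U$ if the supports of the $\phi_i$ are small enough, and $\int h=F(0)$. Since $\chi_j(e^\Lambda\xi)=\chi_{j-\boldsymbol\lambda}(\xi)$, formula (10) gives $\widehat{Sh}=-\sum_j\partial F(j)\chi_j$. By (8) and (9),
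$$\|h\|_s^2\lesssim B(F),\qquad\|Sh\|_{-2}^2\lesssim E(F).$$
This proves (4), and hence (5).

Finally take $s=0$ and let $N\to\infty$. Then $N\omega_N^2$ increases to $\sup(\int h\psi)^2/\|Ah\|_{L^2}^2$, which is finite exactly when a representer exists. Likewise $N\rho_N$ increases to $\sup F(0)^2/E(F)$. The representer criterion follows from (5). This proves Theorem 1.

## 4 The exponent from a bottleneck

We work at one critical point, with $M=M(z)$ and $D=D(z)$. Let $0=v^0,\dots,v^J$ be a path in its graph with no repeated vertex. Write $F(0)$ as $F(v^J)$ plus the increments along the path and apply Cauchy–Schwarz. This gives
$$\rho_N\lesssim e^{-W(v^J)}+\frac1N\sum_{i=0}^Je^{G(v^i)}.\tag{11}$$

Every transit path from the origin can be rounded to a graph path from the origin, with an error bounded independently of the path. To see this, parametrize all its arcs by one clock $t$, continuous at the junctions, so that
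$$v_i=\big(\lambda_i(t-t_i)\big)_+$$
with each $t_i$ constant on each arc. At a junction, $t_i$ can change only if $\lambda_i(t-t_i)\le0$ for both its old and new values. Replace $t$ and all the $t_i$ by their integer parts. This preserves those inequalities, so the rounded point starts at zero and does not jump at junctions. Between junctions it moves along edges. The error in the $i$th coordinate is less than $|\lambda_i|$.

Set
$$r=\frac{\log N}{2s+4},\qquad g=(4-D)r,\qquad\text{so that}\qquad \frac{e^g}N=\varepsilon_N(D)^2.\tag{12}$$
If $M<\infty$, then $gM=r$. Take a transit path in $\{G\le1\}$ that reaches $|v|\ge M-1/g$, and dilate it by $g$. If $M=\infty$, then $g=0$, and we take a transit path in $\{G\le1\}$ that reaches $|v|\ge r$.

In both cases, rounding gives a graph path in $\{G\le g+C\}$ that reaches $|v|\ge r-C$. Stop it at the first such vertex and erase its loops. It then has $O(r^k)$ vertices, and at its endpoint
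$$W=(2s+4)|v|-G\ge\log N-g-C'.$$
By (11), $\rho_N\lesssim r^ke^g/N$.

For $M=\infty$ the lower bound is $\rho_N\gtrsim1/N$. Suppose that $M<\infty$, and let $\mathcal C$ be the component of the origin among the vertices with $G\le g$. Each edge is a straight transit arc and $G$ is convex. So every vertex of $\mathcal C$ is reached by a transit path in $\{G\le g\}$, and homogeneity gives $|v|\le gM=r$ on $\mathcal C$. Each edge leaving $\mathcal C$ has an endpoint with $G>g$. Therefore $E(1_{\mathcal C})\lesssim r^ke^{-g}$.

It remains to bound $W$ on $\mathcal C$. For $v\in\mathcal C$, the function $t\mapsto W((v+t\boldsymbol\lambda)_+)$ is convex and unbounded. It therefore increases weakly to infinity along one of the two half-lines from $t=0$. As $M<\infty$, the corresponding arc must leave $\{G\le g\}$. At its first exit point $v'$ we have $G(v')=g$ and $|v'|\le r$. Thus
$$W(v)\le W(v')\le\log N-g.$$
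It follows that $B(1_{\mathcal C})\lesssim r^kNe^{-g}$, and so $\rho_N\gtrsim r^{-k}e^g/N$. Since $k\le d$, Theorem 1 now gives Theorem 2.

## 5 Exact orders for two blocks

Write $v=(p,q)$. In this section $D$ denotes the value stated in Theorem 3 or 4, and $r,g$ are given by (12) unless we redefine them. Once the rates are proved, comparison with Theorem 2 identifies this value with $D(z)$. The graph is unchanged when $\boldsymbol\lambda$ is replaced by $-\boldsymbol\lambda$, so we may choose which block expands.

At a two-block saddle the graph is a ladder. Its rails are the two axes, and its rungs are the lattice segments on which $p/\lambda+q/\mu$ is constant. Here
$$G=\max\{(4-m)p-nq,\ (4-n)q-mp\}.\tag{13}$$

Suppose first that $m\ge n$ and $m\ge4$. Apply (11) along the $p$ axis up to $p\approx\log N$. This gives $\rho_N\lesssim1/N$ for $m>4$, which is sharp, and $\rho_N\lesssim\log N/N$ for $m=4$. In the latter case take
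$$F=\Big(1-\frac{p/\lambda+q/\mu}{J}\Big)_+,\qquad J=\lfloor c\log N\rfloor.$$
It is constant on the rungs, and $G\ge0$ on the rails, so $E(F)\le2/J$. For small $c$ we have $B(F)\lesssim\sqrt N$. Hence $\rho_N\gtrsim\log N/N$.

Now let $m,n\le3$, with $(4-m)\lambda\le(4-n)\mu$. Put $p_*=g/(4-m)$ and
$$\Pi=\{p,q\ge0:\ p/\lambda+q/\mu\le p_*/\lambda,\ q\le r\}.$$
If $m\lambda\ge n\mu$, then $p_*=r$, and we put $v_*=(r,0)$. If $m\lambda<n\mu$, then $p_*=(4-n+m\lambda/\mu)r/4$. This lies in $[r\lambda/\mu,r)$, and we put $v_*=(p_*-r\lambda/\mu,r)$. In both cases $\Pi\subset[0,r]^2$ and
$$\max_\Pi V=V(v_*)=Dr,\qquad G(v_*)=g,\qquad W(v_*)=\log N-g.$$

For the upper bound, follow the $p$ axis to its last vertex in $\Pi$. In the second case, continue along that rung to within a bounded distance of $v_*$. On the axis, $G$ increases linearly to $g+O(1)$. On the rung, the first expression in (13) decreases linearly from $g+O(1)$, and the second increases linearly to $g+O(1)$. The sum in (11) is thus bounded by geometric series, and $\rho_N\lesssim e^g/N$.

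For the lower bound take $F=1_\Pi$. At most one edge on each rail crosses the slanted side of $\Pi$. At their outer endpoints, $G$ is at least $(4-m)p_*=g$ and $(4-n)\mu p_*/\lambda\ge g$, respectively. All other edges leaving $\Pi$ cross $q=r$ from a single lattice row. Along this row $\sum e^V\lesssim e^{Dr}$, so these edges contribute $O(e^{(D-4)r})$. Hence $E(F)\lesssim e^{-g}$.

If $m\lambda\ne n\mu$, the linear function $V$ has a unique maximizer on $\Pi$. Since $\Pi$ is the dilate by $r$ of a fixed polygon, $\sum_\Pi e^V\lesssim e^{Dr}$. Therefore $B(F)\lesssim e^{(2s+D)r}=Ne^{-g}$. If $m\lambda=n\mu$ and $s>0$, each of $V+2sp$ and $V+2sq$ has a unique maximizer on $\Pi$, and the same bound follows. In both cases $\rho_N\gtrsim e^g/N$.

In the remaining case $s=0$ and $m\lambda=n\mu$, so $D=m$. Redefine $r$ by $re^{4r}=N$, and keep $g=(4-m)r$ and $p_*=r$. The function $V$ is constant on each rung. Thus $B(1_\Pi)\lesssim re^{mr}=Ne^{-g}$, while $E(1_\Pi)\lesssim e^{-g}$ as before.

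For the opposite bound, the outermost rung meeting $\Pi$ has $\asymp r$ vertices in $\Pi$, each with $V=mr+O(1)$. For any $F$, one of them satisfies $F(v)^2\lesssim B(F)/(re^{mr})$. The path to this vertex along the $p$ axis and the rung has $\sum e^G\lesssim e^g$. The proof of (11) gives the matching bound, and
$$\rho_N\asymp e^g/N\asymp N^{-m/4}(\log N)^{-(4-m)/4}.$$
This proves Theorem 3.

Taking $m=n=1$ gives Theorem 4 for $\theta<0$. For $\theta>0$, use two blocks of dimension one, with $p$ belonging to the smaller eigenvalue. The edges lie on the two axes and on the diagonals $p-\theta q=\text{const}$. Now $G=\max\{3p-q,3q-p\}$, and $r,g$ are again given by (12).

If $\theta>1/3$, then $g=2r$. The indicator of $[0,r]^2$ has $B\lesssim Ne^{-g}$ and $E\lesssim e^{-g}$. For the upper bound, follow the $p$ axis to $(1-\theta)r$ and then the diagonal to $(r,r)$, up to bounded errors. On the axis $G=3p\le2r$. On the diagonal, both expressions for $G$ increase linearly to $2r+O(1)$. Thus $\rho_N\asymp e^g/N$.

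If $\theta<1/3$, put $\alpha=g/3=(3-\theta)r/4$ and
$$\Pi=\{p,q\ge0:\ p-\theta q\le\alpha,\ q\le r\}.$$
This polygon lies in $[0,r]^2$. Its corner $v_*=(\alpha+\theta r,r)$ is the unique maximizer of $V$, with $V(v_*)=4r-g$. One edge leaves $\Pi$ on the $p$ axis, where $G\ge g$, and the others cross $q=r$. The preceding geometric sums give $B(1_\Pi)\lesssim Ne^{-g}$ and $E(1_\Pi)\lesssim e^{-g}$. Along the diagonal from $(\alpha,0)$ to $v_*$, the expression $3p-q$ decreases from $g$ and $3q-p$ increases to $g$. So (11) again gives $\rho_N\asymp e^g/N$.

If $\theta=1/3$, redefine $g=2r+\frac14\log r$ and $\alpha=(g-\log r)/3$. Define $\Pi$ and $v_*$ by the same formulas. We still have $\Pi\subset[0,r]^2$ and $V(v_*)=4r-g$. The expression $3p-q$ is now constant on diagonals. The same path therefore has $\sum e^G\lesssim re^{3\alpha}+e^g\lesssim e^g$, and $\rho_N\lesssim e^g/N$.

For the lower bound let $F=1$ on $\Pi$, let $F=(1-2q/r)_+$ on the strip $\alpha<p-q/3\le g/3$, and let $F=0$ elsewhere. The edge on the $p$ axis where $F$ drops to zero and the edges crossing $q=r$ contribute $O(e^{-g})$ to $E(F)$. A diagonal $p-q/3=\beta$ in the strip contributes $O(e^{-3\beta}/r)$, and these contributions sum to $O(e^{-3\alpha}/r)=O(e^{-g})$. Where $F\ne0$ in the strip, $|v|\le5r/6+O(\log r)$, so the strip does not affect the bound $B(F)\lesssim Ne^{-g}$. Hence
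$$\rho_N\asymp e^g/N\asymp\varepsilon_N(2)^2(\log N)^{1/4}.$$
This proves Theorem 4.

## 6 Extrema and three examples

At an extremum the representer criterion has a closed form.

**Proposition 5.** *Assume (H1) and (H2), with $Z$ a single extremum. Let $\nu_1\le\dots\le\nu_d$ be the absolute values of its Hessian eigenvalues. A representer exists if and only if*
$$T_*=\max_{1\le l\le d}\frac{\nu_1+\dots+\nu_l}{\nu_l}>4.$$

We may take all $\lambda_i>0$. The graph is then a tree in which the parent of $v\neq0$ is $(v-\boldsymbol\lambda)_+$. Its infinite rays from the origin have the form $v_i=\lambda_i(t-t_i)_+$ with $t_i\in\{0,1,\dots,\infty\}$, so there are countably many. Along such a ray $G$ is eventually affine, with slope
$$4\max_{i\in I}\lambda_i-\sum_{i\in I}m_i\lambda_i,\qquad I=\{i:t_i<\infty\}.$$
Some slope is negative exactly when $T_*>4$. In that case the ray has finite resistance, and Cauchy–Schwarz gives transience.

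Otherwise every ray has infinite resistance. Fix $\epsilon>0$ and enumerate the rays. On the $l$th ray choose $F_l\ge0$, equal to one at the origin and eventually zero, with energy below $2^{-l}\epsilon$. Extend it as a constant on each branch leaving the ray, which adds no energy. By König's lemma, $F=\inf_lF_l$ has finite support. Also $F(0)=1$ and $E(F)\le\sum_lE(F_l)<\epsilon$. The graph is not transient, which proves Proposition 5.

A two-block saddle has a representer exactly when one of its two halves, regarded as an extremum, has one. Our first example shows that this fails in general. Take $\boldsymbol\lambda=(1,2,-1,-2)$ with multiplicities $(3,2,3,2)$. Each half has $T_*=7/2$. Consider the transit arc
$$v(t)=\big((1-t)_+,\ (\tfrac65-2t)_+,\ t,\ (2t-1)_+\big),\qquad0\le t\le\tfrac54.$$
At its corners $t=0,\frac12,\frac35,1,\frac54$, the values of $G$ are $-\frac35,-\frac75,-1,-1,-\frac34$. By convexity $G\le-c|v|$ along the arc, for some $c>0$.

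The endpoint $(0,0,\frac54,\frac32)$ is $\frac54$ times the starting point, with the two halves exchanged. We can therefore repeat the arc indefinitely, dilating it and exchanging the halves each time. Join its start to the origin, round as in Section 4, and erase loops. This gives graph paths from the origin, reaching arbitrarily far, on which $G\le C-c|v|$. Their resistances are uniformly bounded, since $\sum_ve^{-c|v|}<\infty$. The saddle has a representer, and $R_N\asymp N^{-1/2}$.

The second example shows that the exact order need not be a power of $N$ times a power of $\log N$. Take a minimum with eigenvalues $1,1,1,1,2,2$. Write $v=(p,2q)$ with integers $p,q$, so that $G=\max\{-4q,4(q-p)\}$. Follow the $p$ axis for $\lceil\log\log N\rceil$ steps and then the diagonal for $\lceil\log N\rceil$ steps. By (11), $\rho_N\lesssim\log\log N/N$.

For the converse put $H=c\log N$ and $J=\frac18\log H$, with $c$ small, and take
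$$F=\big(1-(p-q)_+/J\big)_+\,(1-q/H)_+.$$
Then $B(F)\lesssim\sqrt N$. The axes contribute $O(1/J)$ to $E(F)$. The diagonal $p-q=l\le J$ contributes $O(e^{4l}/H)$, and these terms sum to $O(H^{-1/2})$. Hence
$$R_N\asymp\sqrt{\frac{\log\log N}{N}}.$$
Without the support constraint, the rate for this Hessian is $\sqrt{\log N/N}$ by [4, Theorem 3.1].

The last example has a positive source and three critical points. Let $\Phi$ be the confining double well of [8, §5], which has $\Phi''\ge-1$, two nondegenerate minima, and $\Phi(y)=\Phi(0)-y^2/2$ near its only other critical point. For $0<\tau<1$ and $a>\tau\Phi(0)$ put
$$u_0(x,y)=\tfrac12x^2+\tau\Phi(y)-a,\qquad\Omega=\{u_0<0\},\qquad f_0=1.$$
The source is at least $1-\tau$. The variables separate, and a one-dimensional field is linearizable at a simple zero by [9], so (H2) holds at all three critical points. Let $K$ consist of three small discs centered at them, and let $\psi$ be nonzero at each center. Theorem 4 gives $D>7/4$ at the minima and $D=(7-3\tau)/4$ at the saddle. By Theorem 1 the saddle determines the risk:
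$$R_N\asymp N^{-(8s+7-3\tau)/(16s+32)}.$$
For $s>1$ this is also a lower bound in the nonlinear experiment. Background on the identification of conductivities from interior data at such degenerate points of the flow can be found in [3].

## References

[1] D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist. 22 (1994), 238–270.

[2] V. Guillemin and D. Schaeffer, *On a certain class of Fuchsian partial differential equations*, Duke Math. J. 44 (1977), 157–199.

[3] G. Alessandrini, *An identification problem for an elliptic equation in two variables*, Ann. Mat. Pura Appl. 145 (1986), 265–295.

[4] Y. Liu, X. Chang and Q. Hu, *Minimax estimation of linear functionals in the Darcy inverse problem*, preprint, arXiv:2611.01290 (2026).

[5] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press (2016).

[6] R. Nickl and G. P. Paternain, *On some information-theoretic aspects of non-linear statistical inverse problems*, arXiv:2107.09488 (2021).

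[7] H.-J. Schmeisser and H. Triebel, *Topics in Fourier Analysis and Function Spaces*, Wiley (1987).

[8] S. Schubr, *Sharp linearized Darcy inference at a two-block saddle*, preprint (November 23, 2026).

[9] S. Sternberg, *On the structure of local homeomorphisms of Euclidean n-space, II*, Amer. J. Math. 80 (1958), 623–631.
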